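\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Single-Timescale Gradient TD Learning for ReLU Networks\\ and the Complexity of Nonsmooth Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient temporal-difference (TD) methods find an $\eps$-stationary point of the mean squared projected Bellman error (MSPBE) from $O(\eps^{-3})$ samples, provided that the value function has a Lipschitz Hessian in its parameters. This condition excludes ReLU networks, and we show that the methods fail without it. Their mean dynamics can cycle forever on a single ReLU neuron, with on-policy data and an analytic MSPBE. We then determine the complexity of the problem for a class of approximators whose gradients are Lipschitz only in the mean. The class contains ReLU networks of any width and depth with bounded weights and anti-concentrated preactivations. A \emph{single-timescale}, \emph{single-loop}, \emph{Hessian-free} algorithm that uses one transition per step finds an $\eps$-stationary point from $O(\eps^{-5})$ samples, with no explicit dependence on the dimension. Conversely, \emph{every} randomized algorithm needs $\Omega(\eps^{-5})$ gradient evaluations on this class, even if it may replay its data and the MSPBE is smooth.
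\end{abstract}

\section{Introduction}

Most reinforcement learning systems estimate the value of a policy by TD learning with a neural network. With nonlinear function approximation, TD learning can diverge even on-policy \cite{tvr}. Maei et al.\ \cite{maei} obtained convergent algorithms, nonlinear GTD2 and TDC, by descending the MSPBE. Their objective can be written as a nonconvex-strongly-concave (NCSC) minimax problem \cite{wai}. Qiu, Yang, Wei, Ye and Wang \cite{qiu} solved this problem online, on a single timescale, with $O(\eps^{-4})$ samples using momentum and $O(\eps^{-3})$ samples using variance reduction.

All of this theory concerns smooth approximators, whereas the standard activation in practice is the ReLU. In supervised learning the difference is mild, because the loss of a ReLU network on one sample is Lipschitz. The MSPBE, however, contains the \emph{gradient} of the network, so its one-sample loss is \emph{discontinuous}. Automatic differentiation misses the jumps, and the resulting bias has constant size. Thus the unbiased gradients assumed in both smooth and nonsmooth stochastic optimization are unavailable. We ask:

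\vspace{5pt}
\emph{Is there a convergent single-timescale gradient TD algorithm for ReLU networks? How much harder does policy evaluation become when the gradient of the approximator may jump?}
\vspace{5pt}

The difficulty is that a constant part of the gradient of the MSPBE is carried by the states that lie exactly on a kink, and these states are never sampled. We make three contributions.

\begin{itemize}
\item We show that the mean updates of nonlinear GTD2 and TDC can have no equilibrium for one ReLU neuron (Proposition \ref{prop:fail}).

\item We give an algorithm with sample complexity $O(\eps^{-5})$ (Theorem \ref{thm:upper}). It recovers the contribution of the kinks from one extra backward pass, taken in the direction of the dual variable. All variables share one step size, which depends only on the number of iterations. To our knowledge, this is the first finite-sample guarantee for gradient TD learning with ReLU networks that requires neither large width nor proximity to the initialization.

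\item We prove a matching $\Omega(\eps^{-5})$ lower bound under the same assumptions (Theorem \ref{thm:lower}). It holds for all randomized algorithms and every positive discount factor, with bounded rewards and features. The problem is therefore strictly harder than both smooth TD learning and regression with the same class of approximators.
\end{itemize}

Table \ref{tab} compares these results with earlier ones.

\begin{table}[h]
\centering\small
\caption{Complexity of finding an $\eps$-stationary point of the MSPBE online.}\label{tab}
\vspace{4pt}
\begin{tabular}{|c|c|c|c|c|}\hline
Paper & Complexity & Covers ReLU & Hessian-free & Single-timescale\\\hline
Maei et al.\ \cite{maei} & asymptotic & No & No & No\\\hline
Xu and Liang \cite{xuliang} & $O(\eps^{-4})$ & No & No & No\\\hline
Qiu et al.\ \cite{qiu} & $O(\eps^{-3})$ & No & No & Yes\\\hline
This work & $\Theta(\eps^{-5})$ & Yes & Yes & Yes\\\hline
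\end{tabular}
\end{table}

\noindent\textbf{Related Work.} Semi-gradient TD has been analyzed for very wide ReLU networks near their initialization \cite{cai,xugu}, and under conditions on the reversibility of the chain or the geometry of the approximator \cite{ollivier,bb}. Methods with a separate dual network, such as \cite{sbeed}, avoid second derivatives, but they change the objective. For smooth NCSC problems with unbiased gradients, recent work gives matching upper bounds \cite{spde} and lower bounds for zero-respecting algorithms \cite{zwy,songxu}, of order $\eps^{-4}$, or $\eps^{-3}$ with variance reduction.

We use several known ideas. The bias of pathwise derivatives of discontinuous integrands is familiar from variational inference \cite{lee}. Our stationarity notion is Goldstein's \cite{goldstein,zhang20}. The clipped momentum and the block regret argument are those of Cutkosky, Mehta and Orabona \cite{cmo}. The sewing lemma comes from rough path theory \cite{gubinelli,feyel}. Our lower bound follows the chain method of \cite{carmon,arjevani}, and both of our examples borrow the rotation in the spiral of \cite{tvr}. As we recall it, a 2026 preprint of Jin on bounded gradient noise also hides the links of a chain in weakly biased high-dimensional noise, and we do not claim that device.

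\vspace{5pt}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $u\wedge v:=uv^\top-vu^\top$, and $\mathcal P_R$ for the projection onto the ball of radius $R$ about the origin. The values of the constants $c,C>0$ may change from line to line.

\section{Policy Evaluation with Nonsmooth Function Approximation}

Fix a policy and a discount factor $\rho\in[0,1)$. A transition $\xi=(s,r,s')$ consists of a state, a reward and a next state. The data are \emph{on-policy} if $s$ follows the stationary distribution. Let $V_\theta$, $\theta\in\RR^d$, be the approximate value function, and let $\phi_\theta(s)$ be its gradient in $\theta$, as returned by backpropagation. Define
\[
\delta_\theta:=r+\rho V_\theta(s')-V_\theta(s),\qquad \chi_\theta:=\rho\phi_\theta(s')-\phi_\theta(s).
\]
The MSPBE is
\[
J(\theta):=\tfrac12\, b_\theta^\top K_\theta^{-1}b_\theta,\qquad
b_\theta:=\EE[\delta_\theta\phi_\theta(s)],\qquad
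K_\theta:=\EE[\phi_\theta(s)\phi_\theta(s)^\top]+\lambda I .
\]
The choice $\lambda=0$ gives the objective of \cite{maei,qiu}. We also allow a ridge $\lambda>0$, since the feature covariance of a neural network is usually singular. By Fenchel duality, $J(\theta)=\max_\omega F(\theta,\omega)$, where $F:=\EE\,\ell$ and
\[
\ell(\theta,\omega;\xi):=\delta_\theta\psi-\tfrac12\psi^2-\tfrac\lambda2\|\omega\|^2,\qquad \psi:=\ip{\phi_\theta(s)}{\omega}.
\]
Nonlinear GTD2 and the algorithms of \cite{qiu} move $\omega$ along $\nabla_\omega\ell$ and move $\theta$ against
\begin{equation}\label{eq:ad}
g^{\rm ad}(\theta,\omega;\xi):=\psi\chi_\theta+(\delta_\theta-\psi)\nabla^2_\theta V_\theta(s)\,\omega .
\end{equation}
TDC moves $\theta$ against $g^{\rm ad}-\nabla_\omega\ell$. For a ReLU network, automatic differentiation still returns \eqref{eq:ad} away from the kinks. Its mean is no longer $\nabla_\theta F$.

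\begin{proposition}[Failure on One Neuron]\label{prop:fail}
Let $\rho\in(0,1)$ and $\lambda=0$. Let $s$ be uniform on $\RR/2\pi\mathbb Z$ and $r=\frac\rho8\cos s$. Let $s'=s-\pi/2$ with probability $1/2$, and let $s'$ be a fresh uniform point otherwise. Take $V_\theta(s)=\max\{0,\cos\theta\cos s+\sin\theta\sin s\}$. Then $J(\theta)=\frac{\rho^2}{512}(2-\sin\theta)^2$ and
\[
\EE\, g^{\rm ad}=\nabla_\theta F-\frac{\rho(\pi+2)}{4\pi^2}\,\omega .
\]
The mean updates of GTD2 and TDC have no equilibrium. For all $\gamma,\eta>0$, every solution of $\dot\theta=-\gamma\,\EE g^{\rm ad}$, $\dot\omega=\eta\nabla_\omega F$ passes through a global maximum of $J$ infinitely often.
\end{proposition}

\section{Problem Formulation}

Let $\xi_0,\xi_1,\dots$ be i.i.d.\ transitions, which need not be on-policy. A \emph{query} is a pair $(\theta,i)$. It returns $r_i$ and the values of $V_\theta$ and $\phi_\theta$ at $s_i$ and $s_i'$. An algorithm makes queries adaptively and may use an index $i$ many times. The goal is to find an approximately stationary point of $J$ while tracking the dual solution
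\[
\omega^*(\theta):=K_\theta^{-1}b_\theta .
\]
All maps are assumed jointly measurable. We do not assume that $\ell$ is continuous in $\theta$, or that $J$ is differentiable.

\section{Single-Timescale Hessian-Free Algorithm}

Fix a probe length $h\in(0,1]$. Put $\phi:=\phi_\theta(s)$, $\phi^+:=\phi_{\theta+h\omega}(s)$ and $\psi^+:=\ip{\phi^+}{\omega}$. We replace \eqref{eq:ad} by
\begin{equation}\label{eq:g}
g(\theta,\omega;\xi):=\psi\chi_\theta+\Big(\delta_\theta-\frac{\psi+\psi^+}{2}\Big)\frac{\phi^+-\phi}{h}.
\end{equation}
The finite difference detects the kinks between $\theta$ and $\theta+h\omega$. The midpoint $(\psi+\psi^+)/2$ is essential. Keeping $\psi$ in its place, as the usual finite-difference Hessian-vector product would, changes the mean by $\EE[(\psi^+-\psi)(\phi^+-\phi)]/(2h)$. In Proposition \ref{prop:fail} this error tends to $\omega|\omega|/(2\pi)$ as $h\to0$. It is the analogue of the correction between It\^o and Stratonovich integrals.

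Algorithm \ref{alg} feeds \eqref{eq:g} into a clipped momentum vector. It also averages the dual iterates, so that the probe direction changes slowly. Each step uses one transition and two queries.

\begin{algorithm}[h]
\caption{Single-Timescale Hessian-Free Gradient TD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\theta_0\in\RR^d$ and $p_0=\tilde\omega_0=\omega_0=0$.
\For{$t=0,\dots,T-1$}
\State Primal variable: $\theta_{t+1}=\theta_t-\nu p_t$.
\State Primal momentum: $p_{t+1}=\mathcal P_h\big(p_t+\nu\, g(\theta_t,\omega_t;\xi_t)\big)$.
\State Dual ascent: $\tilde\omega_{t+1}=\mathcal P_R\big(\tilde\omega_t+\nu\nabla_\omega\ell(\theta_t,\tilde\omega_t;\xi_t)\big)$.
\State Dual average: $\omega_{t+1}=\omega_t+\nu(\tilde\omega_t-\omega_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

\textbf{Assumptions.} Fix $L\ge1$ and $\mu>0$. Below, $\bar s$ stands for each of $s$ and $s'$.

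\begin{assumption}[Boundedness]\label{a1}
We have $|r|,|V_\theta(\bar s)|,\|\phi_\theta(\bar s)\|\le L$. The map $\theta\mapsto V_\theta(\bar s)$ is $L$-Lipschitz, and at each fixed $\theta$ it is almost surely differentiable with gradient $\phi_\theta(\bar s)$.
\end{assumption}

\begin{assumption}[Strong Concavity]\label{a2}
We have $0\le\lambda\le L$ and $K_\theta\succeq\mu I$ for all $\theta$.
\end{assumption}

\begin{assumption}[Lipschitz in the Mean]\label{a3}
For all $\theta,\theta'$, $\EE\|\phi_\theta(\bar s)-\phi_{\theta'}(\bar s)\|\le L\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Small Area]\label{a4}
Whenever $\theta'$ lies on the segment $[\theta,\theta'']$,
\[
\big\|\EE\big[(\phi_{\theta'}(s)-\phi_\theta(s))\wedge(\phi_{\theta''}(s)-\phi_{\theta'}(s))\big]\big\|\le L\|\theta''-\theta\|^2 .
\]
\end{assumption}

The last two assumptions hold for any approximator with a Lipschitz gradient. They also hold if a short segment rarely crosses one kink, and much more rarely crosses two.

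\begin{proposition}[ReLU Networks]\label{prop:relu}
Let $V_\theta$ be a feedforward ReLU network of any width and depth, with bounded inputs and rewards. Suppose that its weights are $C^2$ functions of $\theta$, bounded together with their first two derivatives. Let $z_i=z_i(\theta,\bar s)$ be the preactivations of the hidden units.
\begin{enumerate}
\item[(i)] If $\PP(|z_i|\le u)\le C_0u$ for all $\theta,i$ and $u>0$, then Assumptions \ref{a1} and \ref{a3} hold for some $L$.
\item[(ii)] If also $\PP(|z_i|\le u,\,|z_j|\le u)\le C_0u^2$ for all $i\neq j$, then so does Assumption \ref{a4}.
\end{enumerate}
Both conditions hold for every state distribution if an independent uniform noise on $[-\sigma_0,\sigma_0]$, regarded as part of the state, is added to each preactivation.
\end{proposition}

The bounded parametrization plays the role of the compact parameter set in \cite{maei}. Some anti-concentration is needed, since otherwise $J$ itself can be discontinuous. Without added noise, (i) holds for example for one hidden layer with unit-norm incoming weights and inputs of bounded density. As with smoothness constants, $L$ may depend on the architecture.

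\vspace{5pt}
\noindent\textbf{Convergence Metric.} Under our assumptions $J$ is Lipschitz (Lemma \ref{lem:basic}). Let $\partial_\zeta J(\theta)$ be the closed convex hull of the gradients of $J$, where they exist, in the open ball of radius $\zeta$ about $\theta$. Set
\[
\mathfrak G_\zeta(\theta):=\min\{\|z\|:z\in\partial_\zeta J(\theta)\}.
\]
We call $\theta$ \emph{$\eps$-stationary} if $\mathfrak G_\eps(\theta)\le\eps$. If $\nabla J$ is $L_J$-Lipschitz, then $\mathfrak G_\eps\le\|\nabla J\|\le\mathfrak G_\eps+L_J\eps$, so this is the usual notion up to a constant. Following \cite{qiu}, we measure primal and dual convergence together:
\[
\mathfrak M_t:=\mathfrak G_{(R+2)h}(\theta_t)+\|\omega_t-\omega^*(\theta_t)\| .
\]

\noindent\textbf{Convergence Analysis.}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a4} hold. Let $R\ge3L^2/\mu$ and $T=n^5$ for an integer $n\geq 1$. Run Algorithm \ref{alg} with $h=T^{-1/5}$ and $\nu=T^{-3/5}$. Then
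\[
\frac1T\sum_{t=0}^{T-1}\EE[\mathfrak M_t]\le\frac{C}{T^{1/5}},
\]
where $C$ depends only on $L,\mu,R$. In particular, $T=O(\eps^{-5})$ transitions suffice for a uniformly chosen iterate to be $\eps$-stationary with probability at least $9/10$.
\end{theorem}

Assumption \ref{a4} is needed only to keep the dimension out of the constant.

\begin{corollary}\label{cor}
Replace \eqref{eq:g} by $\frac dh\,[\ell(\theta+hu,\omega;\xi)-\ell(\theta,\omega;\xi)]\,u$, with $u$ a fresh uniform unit vector. Then Theorem \ref{thm:upper} holds without Assumption \ref{a4}, with a constant that also depends on $d$.
\end{corollary}

\section{A Matching Lower Bound}

The estimator \eqref{eq:g} has variance $O(1/h)$ and bias $O(h)$. This suggests a cost of $\eps^{-3}$ samples for each of $\eps^{-2}$ descent steps. For smooth approximators, variance reduction saves a factor $\eps^{-1}$ by sharing information between steps \cite{qiu}. We show that no saving is possible here.

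\subsection{Theoretical Results}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal constant $L$ with the following property. For every $\rho\in(0,1)$ and $\lambda\in(0,1]$ there are $c,\eps_0,L_J>0$ such that, for every $\eps\in(0,\eps_0]$ and every randomized algorithm making at most $c\eps^{-5}$ queries, there is an on-policy instance with $d=O(\eps^{-4})$ for which
\begin{enumerate}
\item[(i)] Assumptions \ref{a1}--\ref{a4} hold with constants $L$ and $\mu=\lambda$, and $\nabla J$ is $L_J$-Lipschitz;
\item[(ii)] with probability at least $9/10$, the output $\hat\theta$ satisfies $\|\nabla J(\hat\theta)\|\ge\mathfrak G_\eps(\hat\theta)>\eps$.
\end{enumerate}
This remains true if a query returns the derivatives of $V_\theta$ of all orders.
\end{theorem}

\begin{remark}[Comparisons]
The exponent $5$ requires both bootstrapping and the loss of uniform smoothness. With a smooth approximator, $O(\eps^{-3})$ samples suffice \cite{qiu}. With $\rho=0$, the vector $-b_\theta$ is the gradient of the bounded smooth regression loss $\frac12\EE(r-V_\theta(s))^2$, and $\mathfrak G_\eps(\theta)\le C(\|b_\theta\|+\eps)$. Stochastic gradient descent then needs only $O(\eps^{-4})$ samples.
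\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:lower} is a minimax bound for the class defined by our assumptions, with states observed only through queries. The hard approximator is not a ReLU network. Its kinks are rounded at scale $\eps$: it has curvature of order $1/\eps$ on a fraction of order $\eps$ of the states. The ridge is unavoidable in high dimension, because bounded features force $\mu\le\lambda+L^2/d$.
\end{remark}

\section{Proof Outlines}

\subsection{Proof Outline for Theorem \ref{thm:upper}}

The loss $\ell$ involves $\phi_\theta$ only through the derivative of $V_\theta$ in the direction $\omega$. We therefore average $F$ along this one direction. The gradient of the average contains the line integral $\int(\delta-\psi)\,d\phi$, and \eqref{eq:g} evaluates it by the trapezoid rule. The error is a signed area, which Assumption \ref{a4} controls. Thus $\EE g$ is an approximate gradient of a local average of $J$ (Lemma \ref{lem:key}). The dual iterates track $\omega^*$ and move slowly (Lemma \ref{lem:dual}), so this average serves as a Lyapunov function. A regret bound for $p_t$ finishes the proof. Section \ref{sec:B} gives the details.

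\subsection{Proof Outline for Theorem \ref{thm:lower}}

A rotating component keeps $b_\theta$ away from zero, so there is no TD fixed point to find. On top of it we place a chain of $\Theta(\eps^{-2})$ links, all of which must be solved at any $\eps$-stationary point (Lemma \ref{lem:chain}). The first unsolved link enters $\nabla J$ through a mixed second derivative of $V_\theta$. It affects a fraction $\Theta(\eps)$ of the states, and on these states it is a bias of size $\Theta(\eps)$ in bounded noise. Each link therefore costs $\Omega(\eps^{-3})$ queries (Lemma \ref{lem:info}). Section \ref{sec:C} gives the details.

\section{Conclusions and Future Works}

Gradient TD learning extends to ReLU networks once the Hessian-vector product is replaced by a midpoint finite difference along the dual variable. The resulting single-timescale algorithm has complexity $O(\eps^{-5})$, which is optimal under our assumptions. We do not know whether the lower bound is attained by an exact ReLU network. We also leave open the optimal dependence on $\mu$ and the case of Markovian samples.

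\newpage
\appendix
\centerline{\LARGE Supplementary Material}
\vspace{1em}

Section \ref{sec:A} contains supporting lemmas and the proofs of the two propositions. Section \ref{sec:B} proves the upper bound, and Section \ref{sec:C} proves the lower bound.

\section{Preliminaries}\label{sec:A}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:basic}
Under Assumptions \ref{a1}--\ref{a3}, the maps $b,K,\omega^*,J$ are bounded and Lipschitz, with constants depending only on $L$ and $\mu$. Moreover $\|\omega^*\|\le3L^2/\mu$. If $y,y'$ lie in the open ball of radius $\zeta$ about $\theta$, then
\begin{equation}\label{eq:mvt}
J(y')-J(y)\le\max_{z\in\partial_\zeta J(\theta)}\ip{z}{y'-y}.
\end{equation}
\end{lemma}
\begin{proof}
The quantities $\delta_\theta,\phi_\theta,\chi_\theta$ are bounded and Lipschitz in the mean, and products inherit both properties. This handles $b$ and $K$, with $\|b_\theta\|\le3L^2$. The claims for $\omega^*$ and $J$ follow from $K_\theta\succeq\mu I$. For \eqref{eq:mvt}, mollify $J$ at a small scale. The gradients of the mollified function on $[y,y']$ lie in $\partial_\zeta J(\theta)$. Integrate them and let the scale tend to zero.
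\end{proof}

\begin{lemma}[Sewing Lemma \cite{gubinelli,feyel}]\label{lem:sew}
Let $A:[0,\tau_0]^2\to\RR^d$ be continuous, and suppose that
\[
\|A(\tau_1,\tau_2)+A(\tau_2,\tau_3)-A(\tau_1,\tau_3)\|\le M(\tau_3-\tau_1)^2\qquad\text{for }\tau_1\le\tau_2\le\tau_3 .
\]
Then there is $I:[0,\tau_0]\to\RR^d$ with $\|A(\tau_1,\tau_2)-I(\tau_2)+I(\tau_1)\|\le CM(\tau_2-\tau_1)^2$ for $\tau_1\le\tau_2$, where $C$ is universal.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:fail}}

Put $x=\theta-s$, which is uniform. Then $V=(\cos x)_+$ and $\phi=-\sin x\,\mathbf 1\{\cos x>0\}$, and $\nabla^2_\theta V=-V$ almost surely. Hence
\[
\EE V=\tfrac1\pi,\qquad\EE\phi=\EE[V\phi]=0,\qquad\EE V^2=\EE\phi^2=\tfrac14,\qquad \EE[rV]=\tfrac{\rho}{32}\cos\theta .
\]
On the rotation move, $V(s')=(-\sin x)_+$. Given this move, integration over $x\in(-\pi/2,0)$ shows that $V(s')\phi$, $V(s')V$ and $\phi(s')\phi$ have means $\frac18$, $\frac1{4\pi}$ and $-\frac1{4\pi}$. Therefore $K_\theta=\frac14$ and $b_\theta=\frac\rho{32}(2-\sin\theta)$, which gives $J$. Also
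\[
\EE g^{\rm ad}=\omega\big(\EE[\phi\chi]-\EE[\delta V]\big)+\omega^2\EE[\phi V]
=-\rho\,\omega\Big(\frac{\cos\theta}{32}+\frac1{4\pi}+\frac1{2\pi^2}\Big),
\]
whereas $\nabla_\theta F=-\rho\omega\cos\theta/32$. The last bracket exceeds $1/16$.

An equilibrium of GTD2 or TDC requires both $\EE g^{\rm ad}=0$ and $\omega=4b_\theta>0$, which is impossible. Along the flow, $\dot\omega=\eta(b_\theta-\omega/4)$ with $b_\theta\ge\rho/32$, so eventually $\omega\ge\rho/10$. From then on $\dot\theta\ge\gamma\rho^2/160$. Thus $\theta\to\infty$, and $J$ is periodic. \qed

\subsection{Proof of Proposition \ref{prop:relu}}

Constants in this proof depend on the network and on $C_0$. For an activation pattern $\alpha$, let $V^\alpha_\theta$ be the network in which the $i$th ReLU is replaced by multiplication by $\alpha_i\in\{0,1\}$. It is $C^2$ in $\theta$ with bounded derivatives, and $\phi_\theta=\nabla V^\alpha_\theta$ for the pattern $\alpha$ at $\theta$. The output and the preactivations are bounded and Lipschitz. Under (i), almost surely no preactivation vanishes at a fixed $\theta$. This gives Assumption \ref{a1}.

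Consider a segment of length $u$ starting at $\theta$. Only units with $|z_i(\theta,\bar s)|\le Cu$ can switch on it. Call these units critical. If there is none, $\phi$ varies by at most $Cu$ on the segment. By (i), there is a critical unit with probability at most $Cu$. This gives Assumption \ref{a3}.

Up to sign, the wedge product in Assumption \ref{a4} equals that of any two sides of the triangle $\phi_\theta,\phi_{\theta'},\phi_{\theta''}$. There are three cases.
\begin{itemize}
\item With no critical unit, the wedge product is $O(u^2)$.
\item With exactly one, two vertices share a pattern, so one side is $O(u)$. This case has probability $O(u)$.
\item Two or more critical units occur with probability $O(u^2)$, by (ii).
\end{itemize}
Each case contributes $O(u^2)$ to the mean.

Finally, order the units topologically. With added noise, $z_j$ has conditional density at most $1/(2\sigma_0)$ given the input and all earlier preactivations. This gives (i) and (ii). \qed

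\section{Proofs for Algorithm \ref{alg}}\label{sec:B}

In this section constants depend only on $L,\mu,R$. For $\|\omega\|\le R$, define
\[
\bar g(\theta,\omega):=\EE\, g(\theta,\omega;\xi),\qquad U(\theta,\omega):=\frac1h\int_0^hJ(\theta+\tau\omega)\,d\tau .
\]
By Lemma \ref{lem:basic}, $U$ is bounded and is $Ch$-Lipschitz in $\omega$.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{a1}--\ref{a4}, we have $\EE\|g(\theta,\omega;\xi)\|^2\le C/h$. Moreover, for $\|v\|\le h^2$,
\[
|U(\theta+v,\omega)-U(\theta,\omega)-\ip{\bar g(\theta,\omega)}{v}|\le C\big(h+\|\omega-\omega^*(\theta)\|\big)\|v\| .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\EE\|\phi^+-\phi\|^2\le2L\,\EE\|\phi^+-\phi\|\le Ch$. For the second, fix $\omega$.

\emph{Step 1: from $J$ to $F$.} We have
\[
J(y)-F(y,\omega)=\tfrac12(\omega-\omega^*(y))^\top K_y(\omega-\omega^*(y)).
\]
Within distance $(R+1)h$ of $\theta$, this function of $y$ has Lipschitz constant at most $C(h+\|\omega-\omega^*(\theta)\|)$. It therefore suffices to prove
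\begin{equation}\label{eq:Fbar}
|\bar F(\theta+v)-\bar F(\theta)-\ip{\bar g(\theta,\omega)}{v}|\le Ch\|v\|,\qquad \bar F(y):=\frac1h\int_0^hF(y+\tau\omega,\omega)\,d\tau .
\end{equation}

\emph{Step 2: regularization.} For $\eta\in(0,h)$, define $F_\eta(y)$ as $F(y,\omega)$ with $\psi$ replaced by
\[
\psi_\eta:=\big(V_{y+\eta\omega}(s)-V_y(s)\big)/\eta .
\]
The integrand is now Lipschitz in $y$, and almost surely differentiable at each fixed $y$. By dominated convergence,
\[
\nabla F_\eta(y)=\EE\big[\psi_\eta\chi_y+(\delta_y-\psi_\eta)(\phi_{y+\eta\omega}(s)-\phi_y(s))/\eta\big].
\]
This gradient is continuous by Assumption \ref{a3}. Let $\bar F_\eta$ be the average of $F_\eta$ as in \eqref{eq:Fbar}.

Fix $y$, and write $\phi(\tau),\psi(\tau),\delta(\tau),\chi(\tau)$ for the values at $y+\tau\omega$. Put
\[
\hat\phi(\tau):=\frac1\eta\int_\tau^{\tau+\eta}\phi(\tau')\,d\tau',\qquad\hat\psi:=\ip{\hat\phi}{\omega}.
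\]
By Assumption \ref{a1} and Fubini's theorem, almost surely $\psi(\tau)$ is the derivative of $V_{y+\tau\omega}(s)$ for almost every $\tau$. Hence $\psi_\eta$, evaluated at $y+\tau\omega$, equals $\hat\psi(\tau)$. The path $\hat\phi$ is Lipschitz, with derivative $\hat\phi'(\tau)=(\phi(\tau+\eta)-\phi(\tau))/\eta$ almost everywhere. Assumption \ref{a3} gives
\[
\EE\|\hat\phi(\tau)-\phi(\tau)\|\le C\eta,\qquad\EE\|\hat\phi'(\tau)\|\le C .
\]
In particular $\bar F_\eta\to\bar F$ as $\eta\to0$, and
\begin{equation}\label{eq:three}
h\nabla\bar F_\eta(y)=\EE\int_0^h\big(\hat\psi\chi+\delta\hat\phi'-\hat\psi\hat\phi'\big)\,d\tau .
\end{equation}
The first term equals $h\,\EE[\psi(0)\chi(0)]+O(h^2)$. Since $|\delta(\tau)-\delta(0)|\le Ch$, the second equals $\EE[\delta(0)(\phi(h)-\phi(0))]+O(h^2+\eta)$.

\emph{Step 3: the trapezoid rule.} For the third term, write
\begin{equation}\label{eq:split}
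2\hat\psi\hat\phi'=(\hat\psi\hat\phi)'+(\hat\psi\hat\phi'-\hat\psi'\hat\phi).
\end{equation}
The expected integral of the first part is $\EE[\psi(h)\phi(h)-\psi(0)\phi(0)]+O(\eta)$. For the second part, define on $[0,2h]^2$
\[
A(\tau_1,\tau_2):=\EE[\psi(\tau_1)\phi(\tau_2)-\psi(\tau_2)\phi(\tau_1)]=-\EE[\phi(\tau_1)\wedge\phi(\tau_2)]\,\omega .
\]
This function is antisymmetric and $C$-Lipschitz. Expanding the wedge product shows that
\[
A(\tau_1,\tau_2)+A(\tau_2,\tau_3)-A(\tau_1,\tau_3)=-\EE\big[(\phi(\tau_2)-\phi(\tau_1))\wedge(\phi(\tau_3)-\phi(\tau_2))\big]\omega .
\]
By Assumption \ref{a4} and Lemma \ref{lem:sew}, there is a function $I$ with
\[
A(\tau_1,\tau_2)=I(\tau_2)-I(\tau_1)+O((\tau_2-\tau_1)^2).
\]
By antisymmetry this holds for both orders of the arguments. It also shows that $I$ is $C$-Lipschitz. Now
\[
\EE[\hat\psi\hat\phi'-\hat\psi'\hat\phi](\tau)=\frac1{\eta^2}\int_\tau^{\tau+\eta}\big[A(\tau',\tau+\eta)-A(\tau',\tau)\big]d\tau'
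=\frac{I(\tau+\eta)-I(\tau)}\eta+O(\eta).
\]
Its integral over $[0,h]$ is $I(h)-I(0)+O(\eta)=A(0,h)+O(h^2+\eta)$. Adding the two parts of \eqref{eq:split} gives
\[
\EE\int_0^h\hat\psi\hat\phi'\,d\tau=\tfrac12\,\EE\big[(\psi(0)+\psi(h))(\phi(h)-\phi(0))\big]+O(h^2+\eta).
\]

\emph{Step 4: conclusion.} Substituting into \eqref{eq:three} yields $\|\nabla\bar F_\eta(y)-\bar g(y,\omega)\|\le C(h+\eta/h)$ for every $y$. As in Lemma \ref{lem:basic}, $\bar g(\cdot,\omega)$ is $(C/h)$-Lipschitz, so it varies by at most $Ch$ on $[\theta,\theta+v]$. Integrating along this segment and letting $\eta\to0$ proves \eqref{eq:Fbar}.
\end{proof}

From now on $\nu=h^3$ and $\nu T=h^{-2}$. Put $\tilde e_t:=\|\tilde\omega_t-\omega^*(\theta_t)\|$ and $e_t:=\|\omega_t-\omega^*(\theta_t)\|$. Let $\EE_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$.

\begin{lemma}\label{lem:dual}
We have $\frac1T\sum_{t<T}\EE[\tilde e_t+e_t]\le Ch$ and $\|\omega_{t+1}-\omega_t\|\le\nu(\tilde e_t+e_t)$.
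\end{lemma}
\begin{proof}
The dual stochastic gradient is bounded and has conditional mean $-K_{\theta_t}(\tilde\omega_t-\omega^*(\theta_t))$. Since $\|\omega^*\|\le R$,
\[
\EE_t\|\tilde\omega_{t+1}-\omega^*(\theta_t)\|^2\le(1-2\mu\nu)\tilde e_t^2+C\nu^2 .
\]
Since $\|p_t\|\le h$, the target $\omega^*(\theta_t)$ moves by at most $C\nu h$ per step. Hence
\[
\EE_t\tilde e_{t+1}^2\le(1-2\mu\nu)\tilde e_t^2+C\nu h\tilde e_t+C\nu^2\le(1-\mu\nu)\tilde e_t^2+C\nu h^2 .
\]
Summing gives $\frac1T\sum_t\EE\tilde e_t^2\le C/(\nu T)+Ch^2\le Ch^2$. The bound for $e_t$ follows by summing $e_{t+1}\le(1-\nu)e_t+\nu\tilde e_t+C\nu h$. The last claim is the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Write $g_t:=g(\theta_t,\omega_t;\xi_t)$ and $\bar g_t:=\EE_tg_t$. Apply Lemma \ref{lem:key} with $v=-\nu p_t$, and then change $\omega_t$ to $\omega_{t+1}$. This gives
\[
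U(\theta_{t+1},\omega_{t+1})-U(\theta_t,\omega_t)\le-\nu\ip{\bar g_t}{p_t}+C\nu h\,(h+\tilde e_t+e_t).
\]
Since $U$ is bounded, summing and using Lemma \ref{lem:dual} yields
\begin{equation}\label{eq:descent}
\frac1T\sum_{t<T}\EE\ip{\bar g_t}{p_t}\le Ch^2 .
\end{equation}

Divide time into $n^2$ consecutive blocks of $1/\nu$ steps, and fix a block $\mathcal B$. For every $u$ with $\|u\|\le h$,
\[
\|p_{t+1}-u\|^2\le\|p_t-u\|^2+2\nu\ip{g_t}{p_t-u}+\nu^2\|g_t\|^2 .
\]
Sum over $\mathcal B$, maximize over $u$, and take expectations. Since $\EE\|g_t\|^2\le C/h$, we get
\[
h\,\EE\Big\|\nu\sum_{t\in\mathcal B}g_t\Big\|\le\nu\sum_{t\in\mathcal B}\EE\ip{\bar g_t}{p_t}+2h^2+C\nu/h .
\]
The terms $g_t-\bar g_t$ are martingale differences, so $\EE\|\nu\sum_{\mathcal B}(g_t-\bar g_t)\|\le(C\nu/h)^{1/2}\le Ch$. Put $\bar g_{\mathcal B}:=\nu\sum_{\mathcal B}\bar g_t$. By \eqref{eq:descent}, the average of $\EE\|\bar g_{\mathcal B}\|$ over the blocks is at most $Ch$.

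It remains to compare $\bar g_{\mathcal B}$ with the metric. Fix $t'\in\mathcal B$, and let $z^*$ be the element of least norm in $S:=\partial_{(R+2)h}J(\theta_{t'})$. Suppose that $z^*\neq0$, and put $v:=-h^2z^*/\|z^*\|$. Then $\ip zv\le-h^2\|z^*\|$ for all $z\in S$. Every $t\in\mathcal B$ has $\|\theta_t-\theta_{t'}\|<h$, so \eqref{eq:mvt} gives
\[
U(\theta_t+v,\omega_t)-U(\theta_t,\omega_t)\le-h^2\|z^*\| .
\]
Apply Lemma \ref{lem:key} and average over $t\in\mathcal B$ to obtain
\[
\mathfrak G_{(R+2)h}(\theta_{t'})=\|z^*\|\le\|\bar g_{\mathcal B}\|+Ch+C\nu\sum_{t\in\mathcal B}e_t .
\]
This also holds when $z^*=0$. Averaging over $t'$ and using Lemma \ref{lem:dual} proves the rate. The final claim follows from Markov's inequality, because $\mathfrak G_\zeta$ is nonincreasing in $\zeta$. \qed

\subsection{Proof of Corollary \ref{cor}}

Redefine $U$ and $\bar F$ as the averages of $J$ and $F(\cdot,\omega)$ over the ball of radius $h$. The mean of the new estimator is exactly $\nabla\bar F$ \cite{flaxman}. Since $\ell$ is bounded and Lipschitz in the mean, the estimator has second moment at most $Cd^2/h$, and its mean is $(Cd/h)$-Lipschitz. Hence \eqref{eq:Fbar} and Lemma \ref{lem:key} hold with constants depending on $d$. Assumption \ref{a4} was used nowhere else. Since $\mu\le2L^2$, we have $R\ge1$, and the rest of the proof is unchanged. \qed

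\section{Proofs for the Lower Bound}\label{sec:C}

Let $a>0$ be small. At the end we take $a$ proportional to $\eps$. Put
\[
m:=\lfloor1/(4a^2)\rfloor,\qquad D:=\lceil a^{-2}\rceil,\qquad d:=1+mD .
\]
Write $\theta=ax$ with $x=(x_0,x_1,\dots,x_m)\in\RR\times(\RR^D)^m$. Let $\mathbf e$ be the unit vector of the coordinate $x_0$. In this section $\nabla$ denotes differentiation in $x$, so that $\nabla_\theta=a^{-1}\nabla$. Constants do not depend on $a$.

\vspace{5pt}
\noindent\textbf{The chain.} An instance is indexed by phases $u_1,\dots,u_m\in[0,2\pi)^D$. For $z\in[0,2\pi)^D$ let
\[
Y(x_k;z):=\frac1D\sum_{j=1}^D\cos(\sqrt D\,x_{kj}-z_j),
\]
and define
\[
y_k:=Y(x_k;u_k),\qquad q_k:=\frac1D\sum_{j=1}^D\cos\big(2(\sqrt D\,x_{kj}-u_{kj})\big).
\]
These functions and their first two derivatives are $O(1)$, and their third derivatives are $O(1/a)$. We call a function with these bounds \emph{regular}. Note that $\|\nabla y_k\|^2=(1-q_k)/2$.

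Fix a $C^\infty$ function $\Lambda:\RR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a constant $\tau\in(0,1/16]$ chosen below, define
\[
\gamma_k:=\Lambda\Big(2\sum_{l<k}\Lambda(4q_l)^2\Big),\qquad w_k:=\Lambda(|y_k|/\tau)\,\Lambda(8q_k),\qquad\Gamma_k:=\gamma_kw_k .
\]
The gates $\gamma_k$ are regular, uniformly in $k$. Indeed, the higher derivatives of the inner sum are block diagonal. Its squared gradient norm is at most a constant times the sum itself, and the sum is at most $1$ on the support of $\gamma_k$. Let $C_1$ bound $\|\nabla\gamma_k\|$, and fix $\tau$ so that $2\tau C_1\le1/4$.

Then $w_k$ and $\Gamma_k$ are regular too. The gate $\gamma_k$ and its derivatives vanish unless $q_l>1/4$ for all $l<k$. The cutoff $w_k$ and its derivatives vanish unless $q_k<1/4$. Hence
\begin{equation}\label{eq:one}
\text{at each point, $\Gamma_k$ and all its derivatives vanish for all but at most one $k$.}
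\end{equation}
Define
\[
H_{\rm vis}:=\sum_k(1-w_k)y_k,\qquad H_{\rm hid}:=\sum_k\Gamma_ky_k,\qquad
\Phi:=H_{\rm vis}+\cos(2x_0)H_{\rm hid}+\cos x_0 .
\]
By \eqref{eq:one}, $H_{\rm hid}$ is regular and $|H_{\rm hid}|\le2\tau$. The function $H_{\rm vis}$ is a sum of regular functions of separate blocks. Thus $|H_{\rm vis}|\le m$, and its first three derivatives are $O(1/a)$, $O(1)$ and $O(1/a)$.

\begin{lemma}\label{lem:chain}
The gradient of $\Phi$ is $O(1)$-Lipschitz. There is a universal $c_1>0$ such that $\|\nabla\Phi(x)\|\ge c_1$ whenever $q_m(x)\le1/2$.
\end{lemma}
\begin{proof}
The first claim follows from the bounds above. Let
\[
H:=H_{\rm vis}+H_{\rm hid}=\sum_ly_l-\sum_l(1-\gamma_l)w_ly_l ,
\]
and let $k$ be the first index with $q_k\le1/2$. Then $\gamma_k=1$, and $\gamma_l$ does not depend on $x_k$ for $l\le k$. So
\[
\nabla_{x_k}H=\nabla_{x_k} y_k+\sum_{l>k}w_ly_l\nabla_{x_k}\gamma_l .
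\]
The first term has norm at least $1/2$. The sum has at most one nonzero term, of norm at most $2\tau C_1\le1/4$. Thus $\|\nabla H\|\ge1/4$.

Since $\Phi=H-2\sin^2(x_0)H_{\rm hid}+\cos x_0$, the gradient of $\Phi$ in $(x_1,\dots,x_m)$ has norm at least $1/4-C\sin^2x_0$. On the other hand,
\[
|\partial_{x_0}\Phi|=|\sin x_0|\,|1+4\cos(x_0)H_{\rm hid}|\ge|\sin x_0|/2 .
\]
One of these two bounds exceeds a universal positive constant.
\end{proof}

\noindent\textbf{The Markov chain.} A state is $s=(\alpha,\iota,\sigma,B,Z)$. Its components are independent under the stationary distribution:
\begin{itemize}
\item $\alpha$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$, and $\iota,\sigma$ are uniform signs;
\item $B_1,\dots,B_m$ are Bernoulli with mean $a$;
\item $Z_{kj}\in[0,2\pi)$ has density $(1+2a\cos(z-u_{kj}))/(2\pi)$, so that $\EE\,Y(x_k;Z_k)=ay_k$.
\end{itemize}
In a transition, $(\sigma,B,Z)$ is drawn afresh. With probability $1/2$ the pair $(\alpha,\iota)$ moves to $(\alpha+\pi/2 \bmod 2\pi,-\iota)$, and otherwise it is drawn afresh. The reward is $r=\rho\sigma/4$. The approximator is
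\[
V_\theta(s):=\cos(ax_0+\alpha+\iota P)+a\sigma W,
\]
where
\[
P:=\tfrac12\arccos\big(\tfrac12+a^2H_{\rm vis}\big),\qquad
W:=\tfrac12\sin(2x_0)\sum_k\Gamma_kB_kY(x_k;Z_k)+a^2\sin x_0 .
\]
The argument of the arccosine lies in $[1/4,3/4]$. Hence $\nabla_\theta P$ and $\nabla_\theta^2P$ are $O(1)$, and $\nabla_\theta^3P=O(a^{-2})$.

\begin{lemma}\label{lem:mom}
Let $X$ be $W$ or $\partial_{x_0}W$. At any point, a derivative of $X$ of order $j$ in $x$, taken along fixed unit vectors, has $L^2$ norm
\[
O(a^{3/2})\ \text{ for }j=0,1,\qquad O(a^{1/2})\ \text{ for }j=2,\qquad O(a^{-1/2})\ \text{ for }j=3 .
\]
Moreover, Assumptions \ref{a1}--\ref{a4} hold with a universal $L$ and $\mu=\lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:one}, only one index $k$ matters at a given point. Write $Y=Y(x_k;Z_k)$. For a unit vector $v$, both $Y$ and $\ip{\nabla Y}{v}$ have mean at most $a$ in absolute value and variance at most $1/D\le a^2$. Also $Y$ is regular, and $B_k$ is independent of $Y$ with $L^2$ norm $\sqrt a$. The moment bounds follow from the product rule.

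Assumptions \ref{a1} and \ref{a2} are immediate. Assumption \ref{a3} follows by integrating
\[
\EE\|\nabla_\theta^2V_\theta(s)\|\le C+a^{-1}\EE\|\nabla^2W\|\le C+Ca^{-1}(\EE B_k+a^2)\le C .
\]

For Assumption \ref{a4}, write both increments as integrals of $\nabla^2_\theta V\,v$, where $v$ is the unit direction of the segment. The cosine part of $V$ has a bounded Hessian in $\theta$, and the cross terms vanish because $\EE\sigma=0$. It thus suffices to show, for all $x,x'$, that
\begin{equation}\label{eq:area}
\big\|\EE\big[(\nabla^2W(x)v)\wedge(\nabla^2W(x')v)\big]\big\|\le Ca^2 .
\end{equation}
Split $\nabla^2W=M+N$, where $M:=\frac12\sin(2x_0)\Gamma_kB_k(\nabla^2Y-\EE\nabla^2Y)$. For unit vectors $v,v'$, the estimates above show that $\ip{v'}{Mv}$ has $L^2$ norm $O(a^{1/2})$ and $\ip{v'}{Nv}$ has $L^2$ norm $O(a^{3/2})$. So all terms of \eqref{eq:area} that involve $N$ are $O(a^2)$.

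The matrices $M(x)$ and $M(x')$ are diagonal. Given $B$, their entries at distinct coordinates are independent and centered. Hence $\EE[(M(x)v)(M(x')v)^\top]$ is diagonal, and its antisymmetric part is zero. This proves \eqref{eq:area}.
\end{proof}

From here on, constants may depend on $\rho$ and $\lambda$.

\begin{lemma}\label{lem:J}
There is a scalar function $\kappa(\theta)\ge c>0$ such that $\nabla_\theta J=a\kappa\nabla\Phi+O(a^2)$. Moreover, $\nabla_\theta^2J=O(1)$.
\end{lemma}
\begin{proof}
Put $\vartheta:=ax_0+\alpha+\iota P$. Then
\[
\phi_\theta(s)=-\sin\vartheta\,(\mathbf e+\iota\nabla_\theta P)+\sigma\nabla W,\qquad\nabla_\theta P\perp\mathbf e .
\]
On the rotation move, the next angle is $\vartheta'=\vartheta+\pi/2-2\iota P$. Averaging $-\cos\vartheta'\sin\vartheta$ over $\alpha$ gives $\frac12\sin(\vartheta'-\vartheta)=\frac12\cos2P$. Averaging also over the signs, we obtain
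\begin{align*}
b_\theta&=\tfrac\rho4\big(\tfrac12+a^2H_{\rm vis}\big)\mathbf e+\tfrac\rho4\nabla\EE W-a\,\EE[W\nabla W],\\
K_\theta&=\lambda I+\tfrac12\mathbf e\mathbf e^\top+\tfrac12\nabla_\theta P\nabla_\theta P^\top+\EE[\nabla W\nabla W^\top],
\end{align*}
where $\EE W=a^2\big(\frac12\sin(2x_0)H_{\rm hid}+\sin x_0\big)$. Put $\beta:=\frac\rho4(\frac12+a^2\Phi)$. Since $|\Phi|\le m+1$, we have $\beta\ge\rho/32$ for small $a$. The components along $\mathbf e$ are
\[
b^0:=\ip{\mathbf e}{b_\theta}=\beta-a\,\EE[W\partial_{x_0}W],\qquad
K^{00}:=\ip{\mathbf e}{K_\theta\mathbf e}=\lambda+\tfrac12+\EE(\partial_{x_0}W)^2 .
\]
Lemma \ref{lem:mom}, the Cauchy--Schwarz inequality and the bounds on $P,H_{\rm vis},H_{\rm hid}$ give the following.
\begin{enumerate}
\item[(a)] We have $b_\theta=\beta\mathbf e+O(a^2)$ and $K_\theta\mathbf e=(\lambda+\frac12)\mathbf e+O(a^3)$. Hence $\omega^*=\bar\omega\,\mathbf e+O(a^2)$, where $\bar\omega:=\beta/(\lambda+\frac12)$.
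\item[(b)] The first $\theta$-derivatives of $b$ and $K$ are $O(1)$, and the second ones are $O(a^{-2})$.
\item[(c)] We have $\nabla_\theta b^0=\frac\rho4a\nabla\Phi+O(a^3)$ and $\nabla_\theta K^{00}=O(a^2)$. Both $\nabla_\theta^2b^0$ and $\nabla_\theta^2K^{00}$ are $O(1)$.
\end{enumerate}
For the derivative $\partial$ along a unit direction in $\theta$,
\begin{align*}
\partial J&=\ip{\omega^*}{\partial b}-\tfrac12\ip{\omega^*}{(\partial K)\omega^*},\\
\partial^2J&=\ip{\omega^*}{\partial^2b}-\tfrac12\ip{\omega^*}{(\partial^2K)\omega^*}+\|K^{-1/2}(\partial b-(\partial K)\omega^*)\|^2 .
\end{align*}
By (a) and (b), replacing $\omega^*$ by $\bar\omega\mathbf e$ changes the first line by $O(a^2)$ and the second by $O(1)$. The last term is $O(1)$ by (b). Now (c) proves both claims, with $\kappa=\rho\bar\omega/4$.
\end{proof}

Say that a point \emph{hits link $k$} if $\max\{|y_k|,|q_k|\}\ge\tau$ there. Put $n_0:=\lfloor\tau^2/(256a^3)\rfloor$.

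\begin{lemma}\label{lem:info}
Let the phases $u_{kj}$ be independent and uniform. If an algorithm makes fewer than $mn_0$ queries, then its output hits link $m$ with probability at most $Ca^{-7}e^{-c/a^2}$.
\end{lemma}
\begin{proof}
Treat the output as one more query, and divide the queries into at most $m$ consecutive stages of length at most $n_0$.

Consider a modified run. In stage $k$ it answers queries using the approximator in which $w_l$ is replaced by $1$ for $l\ge k$, and $\gamma_l$ by $0$ for $l>k$. Near a point that hits no link $l\ge k$, this approximator equals the true one. Hence the two runs coincide if, in the modified run, no query of any stage $k$ hits a link $l\ge k$. We bound the probability of each such hit.

The answers in stages up to $k$ involve neither $u_l$ nor the variables $(B_l,Z_l)$ for $l>k$. So a query of stage $k$ is independent of $u_l$. Both $y_l$ and $q_l$ are then averages of $D$ independent centered terms in $[-1,1]$. By Hoeffding's inequality, the query hits link $l$ with probability at most $4e^{-cD}$.

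Now consider link $k$. It does not enter the answers before stage $k$. During stage $k$ it enters only through the bits $B_k$ of the examined states, and through the vectors $Z_k$ of those with $B_k=1$. Given $u_k$, these data are i.i.d.\ across states. We may therefore draw them from a list of i.i.d.\ bits and a list of conditionally i.i.d.\ vectors $Z^{(1)},Z^{(2)},\dots$. A state receives the next bit when it is first examined in this stage, and it receives the next vector if that bit is $1$.

At most $2n_0$ states are examined. By Chernoff's bound, except with probability $e^{-c/a^2}$, the first $2n_0$ bits contain at most
\[
n_1:=\lfloor4an_0\rfloor\le\tau^2/(64a^2)
\]
ones. Condition on such a list of bits, on the algorithm's randomness, and on all data unrelated to link $k$. These are independent of $u_k$ and of the list of vectors. Every query of the stage is now a function of $Z^{(1)},\dots,Z^{(n_1)}$.

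Given these vectors, the phases $u_{kj}$ are independent. Let $\Delta_j\in[0,2]$ be the $L^1$ distance between the posterior density of $u_{kj}$ and the uniform density. Given its phase, one observation has $\chi^2$-divergence $2a^2$ from the uniform law. So the mutual information between $u_{kj}$ and its $n_1$ observations is at most $2a^2n_1$. Pinsker's inequality gives
\[
\EE\Delta_j\le2a\sqrt{n_1}\le\tau/4 .
\]
The $\Delta_j$ are i.i.d., so $D^{-1}\sum_j\Delta_j\le\tau/2$ except with probability $e^{-cD}$. In that case the posterior means of $y_k$ and $q_k$, at any point, are at most $\tau/2$ in absolute value. By Hoeffding's inequality, each query of the stage then hits link $k$ with conditional probability at most $4e^{-cD}$.

A union bound over the $O(a^{-5})$ queries and $O(a^{-2})$ links completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By Lemmas \ref{lem:mom} and \ref{lem:J}, every choice of phases gives an instance satisfying (i). Consider an algorithm making fewer than $mn_0=\Theta(a^{-5})$ queries. For small $a$, Lemma \ref{lem:info} and averaging give a choice of phases for which the output $\hat\theta=a\hat x$ has $q_m(\hat x)<\tau$ with probability at least $9/10$.

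On this event $\|\nabla\Phi(\hat x)\|\ge c_1$, by Lemma \ref{lem:chain}. Let $v$ be the unit vector in the direction of $\nabla\Phi(\hat x)$. Since $\nabla\Phi$ is Lipschitz, there is $c_2>0$ such that $\ip{\nabla\Phi(\theta/a)}{v}\ge c_1/2$ whenever $\|\theta-\hat\theta\|\le c_2a$. For these $\theta$ and small $a$, Lemma \ref{lem:J} gives $\ip{\nabla_\theta J(\theta)}{v}\ge c_3a$ with $c_3>0$. Hence
\[
\mathfrak G_{c_2a}(\hat\theta)\ge c_3a .
\]
Taking $a=2\eps/\min\{c_2,c_3\}$ gives $\mathfrak G_\eps(\hat\theta)>\eps$, with $mn_0=\Theta(\eps^{-5})$ and $d=O(\eps^{-4})$.

In Lemma \ref{lem:info}, the true and modified approximators agree on a neighborhood of each query. The proof therefore also covers queries that return derivatives of all orders. \qed

\end{document}
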